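\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\defi}{\stackrel{\text{\tiny def}}{=}}

\title{A short proof of the Ferrante--Ntogramatzidis theorems\\
on impulse-free LQ optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns continuous-time linear-quadratic (LQ) problems with positive semidefinite cost and possibly singular input weight. Ferrante and Ntogramatzidis proved that a symmetric solution of the constrained generalised algebraic Riccati equation guarantees impulse-free optimal controls on finite horizons, and also on the infinite horizon if every initial state admits a finite cost. We give a short, self-contained proof, which includes the optimal cost, the set of all optimal controls and the minimality of the limiting Riccati solution. The estimate that keeps the Riccati flow from escaping also enforces the kernel constraint, so no decomposition of the system is needed. The finite-horizon formulae as originally stated require a restriction on the terminal weight; we prove a corrected form valid for every positive semidefinite terminal weight.
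\end{abstract}

\section{Introduction}

When the input weight $R$ of an LQ problem is singular, the infimum of the cost need not be attained by a function, and the classical theory admits distributions as controls \cite{HS,WKS}. A natural attempt to avoid them is to write the Riccati equation with the pseudo-inverse of $R$ and to add a kernel constraint \cite{IO}. Ferrante and Ntogramatzidis \cite{FN14} showed that one symmetric solution of this constrained equation, of any signature, is enough for the attempt to succeed. Their Theorem~3.1 treats finite horizons. Their Theorem~3.2 treats the infinite horizon, assuming that the cost can be made finite from every initial state. (All references to \cite{FN14} are to the arXiv version.)

The central difficulty is to show that the solution of the Riccati \emph{differential} equation satisfies the kernel constraint. In \cite{FN14} this is done by splitting the input space, bringing the state space to reachability form, and applying a non-blow-up theorem from \cite{FJS} to the full equation and to one of reduced order. A general terminal weight takes two more changes of basis, and the infinite-horizon optimal controls are found through the principle of optimality. The sequel \cite{FN16} quotes the infinite-horizon theorem and proves a converse. It also gives a second route to the existence of optimal controls, through the decomposition of \cite{WKS}. The geometry of the algebraic equation and its reduction to a standard one are studied in \cite{NF17,FN18}. In \cite{AMZ} and \cite[Theorem~1]{ZX}, optimal controls are parameterised with the constraint on the differential equation taken as a hypothesis.

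The aim of this note is to prove both theorems without these reductions. The Riccati flow lies between zero and the cost of the feedback that minimises the running cost pointwise. This bound excludes finite escape times. The upper bound also vanishes on the states that the unpenalised inputs can reach, provided the terminal weight does, and the constraint follows at once. On the infinite horizon, a single formula for the cost then gives the optimal value and all the optimal controls. We do not invoke regular LQ theory or any result on Riccati equations. Besides linear algebra, we need only local existence and continuation for ordinary differential equations, Fatou's lemma and, for general terminal weights, the textbook description of the reachable subspace.

Several ingredients are known, and all of those listed here are proved below. Completing the square with a remainder, as in Lemma~\ref{lem:square}, appears in \cite{ZX}. Lemma~\ref{lem:kernel} and its argument come from \cite[Lemma~2.3]{FN14}. Bounding the Riccati flow by the cost of a fixed control and passing to a monotone limit goes back to Kalman \cite{K}; see \cite[Lemma~1]{FN16} for this argument when $R>0$. The closest earlier idea is in the proof of the converse \cite[Proposition~3]{FN16}, where impulse-free optimal controls are assumed to exist and the constraint is deduced from a vanishing optimal cost. Our contribution is to obtain the constraint from the a priori bound, before anything is known about optimal controls, and to shorten the rest of the proof accordingly.

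\medskip
\noindent{\bf Notation.} We write $M^\top$, $M^\dagger$, $\ima M$ and $\ker M$ for the transpose, Moore--Penrose inverse, image and kernel of a real matrix $M$. By $M\ge0$ we mean that $M$ is symmetric and positive semidefinite. In that case $\|\xi\|_M^2\defi\xi^\top M\xi$, and $\|\xi\|_M=0$ if and only if $M\xi=0$. Inputs are locally square-integrable functions, hence free of impulses, and equalities between them hold almost everywhere.

\section{The generalised CARE}

Let $A,Q\in\real^{n\times n}$, $B,S\in\real^{n\times m}$ and $R\in\real^{m\times m}$. Throughout, we assume that
\[
\Pi\defi\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\ge0,
\]
so that the running cost $\ell(x,u)\defi x^\top Qx+2x^\top Su+u^\top Ru$ is non-negative. For the system $\dot x=Ax+Bu$, $x(0)=x_0$, and a terminal weight $H\ge0$, the two performance indices are
\[
J_{T,H}(x_0,u)\defi\int_0^T\ell(x,u)\,dt+\|x(T)\|_H^2,
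\qquad
J_\infty(x_0,u)\defi\int_0^\infty\ell(x,u)\,dt .
\]
For a symmetric $X\in\real^{n\times n}$ set
\[
S_X\defi S+XB,\qquad K_X\defi R^\dagger S_X^\top,\qquad
\rho(X)\defi XA+A^\top X-S_XR^\dagger S_X^\top+Q .
\]
The \emph{constrained generalised continuous algebraic Riccati equation} (CGCARE) is
\begin{equation}\label{cgcare}
\rho(X)=0,\qquad \ker R\subseteq\ker S_X .
\end{equation}
Let $G\defi I-R^\dagger R$, the orthogonal projector onto $\ker R$. Since $GR^\dagger=0$, we have $GK_X=0$ for every $X$. If $Ru=0$, then $\ell(0,u)=0$, and $\Pi\ge0$ gives $Su=0$. Hence $S_XG=XBG$, and the constraint in (\ref{cgcare}) says that $XBG=0$.

We first complete the square without assuming the constraint.

\begin{lemma}\label{lem:square}
Let $P(t)$ be a symmetric solution of $\dot P+\rho(P)=0$ on $[0,T]$ with $P(T)=H$. Then, for every $x_0$ and every input $u$,
\begin{equation}\label{square}
J_{T,H}(x_0,u)=x_0^\top P(0)\,x_0+\int_0^T\|u+K_{P(t)}x\|_R^2\,dt+2\int_0^Tx^\top P(t)BGu\,dt .
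\end{equation}
\end{lemma}

\begin{proof}
For symmetric $X$ we have $\|u+K_Xx\|_R^2=u^\top Ru+2x^\top S_X(I-G)u+x^\top S_XR^\dagger S_X^\top x$, and therefore
\begin{equation}\label{pointwise}
\ell(x,u)+2x^\top X(Ax+Bu)-x^\top\rho(X)x=\|u+K_Xx\|_R^2+2x^\top XBGu .
\end{equation}
For $X=P(t)$ the left-hand side is $\ell(x,u)+\frac{d}{dt}(x^\top Px)$. Integrate over $[0,T]$.
\end{proof}

We call the last term of (\ref{square}) the \emph{remainder}. It vanishes for every input if $P(t)BG\equiv0$. It also vanishes, whatever $P$ is, for every feedback of the form $u=-K_{Y(t)}x$, because then $Gu=0$.

One such feedback is $u=-K_0x=-R^\dagger S^\top x$. Define
\[
F\defi A-BR^\dagger S^\top,\qquad \Lambda\defi\rho(0)=Q-SR^\dagger S^\top .
\]
Under this feedback the state is $e^{Ft}x_0$ and, by (\ref{pointwise}) with $X=0$, the running cost is $x^\top\Lambda x$. In particular $\Lambda\ge0$. Let $\gR$ be the smallest $F$-invariant subspace containing $\ima(BG)$.

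\begin{lemma}\label{lem:kernel}
If the CGCARE has a symmetric solution, then $\Lambda\gR=\{0\}$.
\end{lemma}

\begin{proof}
Let $Z$ be such a solution. Expanding $\rho(Z)=0$ gives $ZF+F^\top Z-ZBR^\dagger B^\top Z+\Lambda=0$, so $ZF\xi+\Lambda\xi=0$ for all $\xi\in\ker Z$. Multiplying by $\xi^\top$ gives $\xi^\top\Lambda\xi=0$. Hence $\Lambda\xi=0$, and then $ZF\xi=0$. Thus $\ker Z$ is an $F$-invariant subspace of $\ker\Lambda$. It contains $\ima(BG)$ by the constraint, so it contains $\gR$.
\end{proof}

\section{The finite-horizon LQ problem}

The next lemma is the key step: one estimate gives both global existence and the constraint.

\begin{lemma}\label{lem:flow}
Let $H\ge0$. The solution of
\begin{equation}\label{flow}
\dot X=\rho(X),\qquad X(0)=H,
\end{equation}
exists on $[0,\infty)$, and for all $T\ge0$
\begin{equation}\label{bound}
0\le X(T)\le e^{F^\top T}He^{FT}+\int_0^Te^{F^\top t}\Lambda e^{Ft}\,dt .
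\end{equation}
If moreover the CGCARE has a symmetric solution and $H\gR=\{0\}$, then $X(T)\gR=\{0\}$ for all $T\ge0$, and for every $x_0$ and every input $u$
\begin{equation}\label{exact}
J_{T,H}(x_0,u)=x_0^\top X(T)\,x_0+\int_0^T\|u+K_{X(T-t)}x\|_R^2\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho$ is a polynomial map of the symmetric matrices into themselves, (\ref{flow}) has a unique solution on a maximal interval $[0,t_*)$, and it is symmetric. For $T<t_*$, apply (\ref{square}) with $P(t)=X(T-t)$ to two feedbacks, neither of which leaves a remainder. The choice $u=-K_{P(t)}x$ shows that $x_0^\top X(T)x_0$ is a value of $J_{T,H}$, hence non-negative. The choice $u=-K_0x$ shows that $x_0^\top X(T)x_0$ is at most the cost of this second feedback. These are the two inequalities in (\ref{bound}). They keep $X$ bounded on bounded intervals, so $t_*=\infty$.

Under the additional hypotheses, $H$ and $\Lambda$ both vanish on $\gR$, the latter by Lemma~\ref{lem:kernel}. If $x_0\in\gR$, then $e^{Ft}x_0\in\gR$ for all $t$, so (\ref{bound}) gives $X(T)x_0=0$. In particular $X(T)BG=0$ for all $T$, and (\ref{square}) reduces to (\ref{exact}).
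\end{proof}

Formula (\ref{exact}) already solves the finite-horizon problem when $H\gR=\{0\}$. For an arbitrary $H\ge0$, let $E$ be the orthogonal projector onto $H^{1/2}\gR$, and put
\[
\tilde H\defi H^{1/2}(I-E)H^{1/2}.
\]
This is Krein's formula for a shorted operator, or generalised Schur complement; see \cite{AT}. Clearly $\tilde H\ge0$ and $\tilde H\gR=\{0\}$. We shall use the following standard fact \cite[Chapter~3]{TSH}. The solutions of
\begin{equation}\label{reach}
\dot z=Fz+BGv,\qquad z(0)=0,
\end{equation}
remain in $\gR$, and for each $T>0$ and $r\in\gR$ some smooth $v$ gives $z(T)=r$.

\begin{theorem}\label{th:finite}
Assume that the CGCARE has a symmetric solution, and let $T>0$ and $H\ge0$. Then $\dot P+\rho(P)=0$, $P(T)=\tilde H$, has a unique solution on $(-\infty,T]$. For every $x_0$, the minimum of $J_{T,H}(x_0,\cdot)$ equals $x_0^\top P(0)x_0$ and is attained by a smooth input. The optimal inputs are exactly those of the form
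\begin{equation}\label{optfin}
u(t)=-R^\dagger\bigl(S^\top+B^\top P(t)\bigr)x(t)+Gv(t),
\end{equation}
with $v$ square-integrable, for which $EH^{1/2}x(T)=0$. If $H\gR=\{0\}$, then $E=0$, so that $P(T)=H$ and $v$ is arbitrary.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:flow}, applied to $\tilde H$, provides $P(t)=X(T-t)$ with $P(t)\gR=\{0\}$. Since $\|\xi\|_H^2=\|\xi\|_{\tilde H}^2+\|EH^{1/2}\xi\|^2$, it also gives
\[
J_{T,H}(x_0,u)=x_0^\top P(0)\,x_0+\int_0^T\|u+K_{P(t)}x\|_R^2\,dt+\|EH^{1/2}x(T)\|^2 .
\]
As $\ker R=\ima G$, the integral vanishes exactly for the inputs (\ref{optfin}). It remains to find a smooth $v$ for which the last term vanishes too.

Let $\hat x$ be the trajectory produced by (\ref{optfin}) with $v=0$. Choose $r\in\gR$ with $H^{1/2}r=-EH^{1/2}\hat x(T)$, and a smooth $v$ with $z(T)=r$ in (\ref{reach}). Since $P(t)z(t)=0$, we have $(A-BK_{P(t)})z=Fz$. Hence (\ref{optfin}) with this $v$ produces $x=\hat x+z$, and $EH^{1/2}x(T)=0$.
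\end{proof}

\begin{remark}
Theorem~3.1 of \cite{FN14} is stated with $P(T)=H$ and arbitrary $v$ for every $H$, although its proof also passes to the Schur complement $\tilde H$. Its existence claim is contained in Theorem~\ref{th:finite} for all $H\ge0$. So are its formulae when $H\gR=\{0\}$, up to a misprint in the order of the factors of the gain.

In all other cases the stated parameterisation is incorrect. Indeed, suppose that with $P(T)=H$ every $v$ is optimal from $x_0=0$, and thus has zero cost. By (\ref{pointwise}) with $X=0$, zero running cost forces $u+K_0x\in\ker R$, so $u+K_0x=Gu=Gv$. Then $x$ obeys (\ref{reach}), $x(T)$ ranges over $\gR$, and zero terminal cost gives $H\gR=\{0\}$.

The stated cost can fail as well, as the example in \cite[Remark~1]{ZX} shows. Take $\dot x=u_1+u_2$ with cost $\int_0^Tu_1^2\,dt+x(T)^2$. Here $X=0$ solves the CGCARE, and $P(T)=1$ leads to $P(0)=1/(1+T)$. Yet the input $u_1=0$, $u_2=-x_0/T$ has zero cost.
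\end{remark}

\section{The infinite-horizon LQ problem}

We now prove \cite[Theorem~3.2]{FN14}, with a slightly stronger minimality statement. The proof uses Lemmas~\ref{lem:square} and~\ref{lem:flow}, but not Theorem~\ref{th:finite}.

\begin{theorem}\label{th:infinite}
Assume that the CGCARE has a symmetric solution, and that for each $x_0$ some input makes $J_\infty(x_0,u)$ finite. Let $X(t)$ solve $\dot X=\rho(X)$, $X(0)=0$. Then:
\begin{description}
\item[(1)] As $t\to\infty$, $X(t)$ converges to a solution $\bar X\ge0$ of the CGCARE.
\item[(2)] For each $x_0$, the minimum of $J_\infty(x_0,\cdot)$ exists and equals $x_0^\top\bar Xx_0$.
\item[(3)] $\bar X\le Y$ for every $Y\ge0$ with $\rho(Y)=0$. In particular, $\bar X$ is the least positive semidefinite solution of the CGCARE.
\item[(4)] The optimal inputs are exactly those of the form
\[
u(t)=-R^\dagger S_{\bar X}^\top\,x(t)+Gv(t),
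\]
where $v$ is any locally square-integrable function.
\end{description}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:flow} applies with $H=0$. Thus $X(T)\ge0$, $X(T)BG=0$, and (\ref{exact}) holds.

{\bf (1).} By (\ref{exact}), $x_0^\top X(T)x_0=\min_uJ_{T,0}(x_0,u)$. Since $\ell\ge0$, this quantity is non-decreasing in $T$ and bounded by any finite value of $J_\infty(x_0,\cdot)$. It therefore converges for every $x_0$, and by polarisation $X(T)$ has a limit $\bar X$. In the limit $\bar X\ge0$, $\bar XBG=0$, and
\[
\rho(\bar X)=\lim_{T\to\infty}\int_T^{T+1}\rho(X(t))\,dt=\lim_{T\to\infty}\bigl(X(T+1)-X(T)\bigr)=0 .
\]

{\bf (2)} and {\bf (4).} We claim that, for every input $u$,
\begin{equation}\label{costinf}
J_\infty(x_0,u)=x_0^\top\bar Xx_0+\int_0^\infty\|u+K_{\bar X}x\|_R^2\,dt ,
\end{equation}
where both sides may be infinite. For each fixed $t$ we have $X(T-t)\to\bar X$ as $T\to\infty$, so (\ref{exact}) and Fatou's lemma give the inequality $\ge$. On the other hand, (\ref{square}) with the constant solution $P=\bar X$ has no remainder, so
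\[
J_{T,0}(x_0,u)\le J_{T,\bar X}(x_0,u)=x_0^\top\bar Xx_0+\int_0^T\|u+K_{\bar X}x\|_R^2\,dt .
\]
Letting $T\to\infty$ gives the inequality $\le$. The integral in (\ref{costinf}) vanishes exactly for the inputs listed in (4), which proves both assertions.

{\bf (3).} Use (\ref{square}) with the constant solution $P=Y$ and the feedback $u=-K_Yx$, which leaves no remainder. Then
\[
x_0^\top X(T)x_0\le J_{T,0}(x_0,u)\le J_{T,Y}(x_0,u)=x_0^\top Yx_0 ,
\]
and letting $T\to\infty$ gives $\bar X\le Y$.
\end{proof}

\section{Concluding remarks}

Both theorems have been derived from the identity (\ref{square}) and the bound (\ref{bound}), with no change of basis, reduced-order equation, external non-blow-up theorem or principle of optimality. On the infinite horizon, the kernel constraint costs only Lemma~\ref{lem:kernel} and the observation that the upper bound in (\ref{bound}) vanishes on $\gR$. Solvability of the CGCARE enters only through that lemma. It may therefore be replaced, in Theorems~\ref{th:finite} and~\ref{th:infinite}, by the condition $\Lambda F^kBG=0$ for $k=0,\dots,n-1$, which can be checked directly on the data.

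\end{document}
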